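# CONSENSUS OR OSCILLATION: WHICH FUSION RULES LET A MULTI-MODAL ASSOCIATIVE MEMORY SETTLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-modal associative memory binds its modalities by fusing their posteriors into one distribution over prototypes. Consensus Split-Bank Attention (CSA) multiplies the posteriors, and its retrieval converges. Averaging or gating them would also give a shared distribution, so we ask which fusion rules are free of oscillation for every choice of memory banks. We answer this for all continuous rules. Apart from rules with values on a line, excluding cycles of period two already forces the rule to depend only on a fixed weighted sum of the logits. Excluding all cycles forces it to be the gradient of a convex function of that sum. With at least three prototypes, CSA is therefore the only cycle-free rule that is symmetric in the modalities and reduces to softmax when they agree. The failure of other rules is robust. Every twice continuously differentiable extension of softmax that is not a fixed-exponent product oscillates on open sets of banks and cues, at every step size and in continuous time. Pooling logits only among graph neighbours also produces cycles.

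## 1 INTRODUCTION

Agliari et al. (2026) introduced the Multi-modal Transformer Associative Memory (mTAM), in which $L$ modalities read their banks through one shared distribution over $K$ prototypes. Their argument against chimeric states uses only the sharing. Their convergence theorem uses the particular shared distribution of CSA, a Product of Experts (Hinton, 2002). They also test Probability Fusion (PF), which averages the posteriors, and find that it synchronizes the modalities but retrieves more slowly. This leaves a basic question open: *is the product one convenient choice among many, or does convergence require it?*

Earlier work gives sufficient conditions for convergence. Iterations driven by the gradient of a convex function have a Lyapunov function (Poljak & Turzík, 1986; Yuille & Rangarajan, 2003). This principle underlies modern Hopfield networks (Ramsauer et al., 2020; Krotov & Hopfield, 2021), their Fenchel–Young generalization (Santos et al., 2025) and their time discretizations (Villatoro, 2026). In statistics, the weighted product is called the logarithmic opinion pool and is characterized through commutation with Bayesian updating (Genest, 1984; Genest et al., 1986). The closest rigidity result is that of Roberts (1979), who derived weighted sums from a monotonicity property of rules that select one of finitely many outcomes. It does not cover rules that output distributions.

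We prove that convergence requires additive logits. Theorems 1 and 2 classify the continuous rules without two-cycles and without any cycles. They assume no symmetry, differentiability or energy function. Theorem 3 shows that smooth alternatives to the product fail in a way that survives perturbation and damping. Theorem 4 shows that logit pooling cannot be restricted to graph neighbourhoods. Appendix A lists the notation, and Appendices B–D contain the proofs.

## 2 THE FUSION FRAMEWORK

Fix $K$ and $L$. Modality $a$ has a state $z^{(a)}\in\mathbb R^d$ and a bank $\Xi_a\in\mathbb R^{d\times K}$. In mTAM, $\Xi_a$ is the graph-mixed bank $\sum_b\bar A_{ab}K^{(b)}$. We let $d$ and the banks be arbitrary, as they are in mTAM when the keys are unconstrained and $\bar A$ is invertible.

Let $\Delta\subset\mathbb R^K$ be the probability simplex, $V$ the space of vectors with zero sum, $\Pi$ the orthogonal projection onto $V$, and $\sigma$ the softmax. The centred logits

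$$u_a=\tilde\beta\,\Pi\,\Xi_a^\top z^{(a)}\in V$$

carry the same information as the posterior $\sigma(u_a)$. Rescaling banks and states lets us take $\tilde\beta=1$, which we do outside Section 4.

**Fusion rules.** A *fusion rule* is any continuous map $F:V^L\to\Delta$. For a step size $\eta\in(0,1]$, retrieval is the iteration

$$z^{(a)}_{\rm new}=(1-\eta)z^{(a)}+\eta\,\Xi_aF(u_1,\dots,u_L).\tag{1}$$

The mTAM update has $\eta=1$. The corresponding *flow* is $\dot z^{(a)}=\Xi_aF(u)-z^{(a)}$. A *cycle* is a periodic orbit of (1) that is not a fixed point.

A rule is *unanimous* if $F(s,\dots,s)=\sigma(s)$. PF, given by $L^{-1}\sum_a\sigma(u_a)$, is unanimous. So is every *product rule*

$$F(u)=\sigma(\bar u)\propto\prod_a\sigma(u_a)^{w_a},\qquad \bar u:=\sum_aw_au_a,\qquad\sum_aw_a=1,\tag{2}$$

with constant real exponents $w_a$. CSA is the case $w_a=1/L$, after a factor $L$ is absorbed into the temperature.

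**Binary rules.** We call $F$ *binary* if

$$F(u)=p_0+\varphi\big(\langle e,u_1\rangle,\dots,\langle e,u_L\rangle\big)\,e$$

for some $p_0\in\Delta$, some $e\in V$ and some $\varphi$ that is nondecreasing in each variable. Such a rule takes values on a line, so it can only arbitrate between two alternatives.

**Key norms.** Appending the same large coordinate to every key and state leaves the centred logits unchanged. After rescaling, every counterexample below can therefore have all key norms within a factor $1\pm\epsilon$ of $\sqrt d$, for any $\epsilon>0$.

## 3 RIGIDITY THEORY: CONVERGENCE DICTATES THE RULE

A map $\Psi$ is *monotone* if $\langle\Psi(s)-\Psi(t),s-t\rangle\ge0$ for all $s,t$.

**Theorem 1** (Additivity of Logits). *Fix $\eta\in(0,1]$. A fusion rule has no two-cycle for any banks if and only if it is binary or*

$$F(u)=\Psi\Big(\sum_aw_au_a\Big)\tag{3}$$

*for a constant probability vector $w$ and a continuous monotone map $\Psi:V\to\Delta$.*

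The proof starts from a simple observation. If the fused distribution can move against the evidence of every modality at once, suitable banks turn that reversal into a two-cycle. A rule without two-cycles must therefore satisfy

$$\max_a\ \langle F(u)-F(v),\,u_a-v_a\rangle\ge0\qquad\text{for all }u,v\in V^L.\tag{4}$$

Condition (4) asks only that one modality support each change. Nevertheless, it forces almost all level sets of a non-binary rule to be parallel affine subspaces.

**Theorem 2** (Classification of Cycle-Free Rules). *Fix $\eta\in(0,1]$. Binary rules have no cycles. For every other fusion rule, the following are equivalent.*

1. *No choice of banks produces a cycle.*
2. *$F(u)=\nabla\Phi(\sum_aw_au_a)$ for a probability vector $w$ and a convex $C^1$ function $\Phi:\mathbb R^K\to\mathbb R$ with gradient in $\Delta$.*
3. *For all banks, every trajectory approaches the set of fixed points.*

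*If $F$ has the form (3) but not the form in item 2, every sufficiently large integer is the period of a cycle for some banks with $d=2$.*

For $K\ge3$ the range of $\sigma$ is not contained in a line, and unanimity forces $\Psi=\sigma$ in (3). This answers the opening question.

**Corollary 1** (Uniqueness of CSA). *Let $K\ge3$. A unanimous rule is cycle-free for all banks if and only if it is a product rule with nonnegative exponents. The only such rule that is symmetric in the modalities is CSA.*

**Persistence of the oscillation.** A cycle might be unstable, or an artefact of discrete time. For smooth unanimous rules, the next result excludes both explanations.

**Theorem 3** (Robust Oscillation). *Let $K\ge3$, and let $F$ be a unanimous $C^2$ rule that is not of the form (2) for any real exponents. Then, with $d=K$, there are a nonempty open set of banks and a nonempty open set of initial states for which retrieval does not converge. The same two sets work for every $\eta\in(0,1]$ and for the flow.*

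The theorem covers PF with $L\ge2$. It also covers every smooth gate on probabilities or logits that does not reduce to (2), however small its departure from (2). Product rules with a negative exponent form an intermediate class. They have two-cycles by Theorem 1, but their flows have no nonconstant periodic orbit (Remark 1).

**Local consensus.** One might avoid the global softmax by letting each modality pool only its neighbours' logits. Given a row-stochastic matrix $W$, let modality $a$ use

$$F_a(u)=\sigma\Big(\sum_bW_{ab}u_b\Big)\tag{5}$$

in place of $F$ in (1). The choice $W=I$ is decoupled attention, and $W_{ab}=1/L$ is CSA.

**Theorem 4** (Consensus Cannot Be Localized). *Let $K\ge3$, fix $\eta\in(0,1]$, and let $W$ be irreducible. The rule (5) is cycle-free for all banks if and only if all rows of $W$ are equal. Otherwise it has a two-cycle for some banks.*

Within this family, convergence forces the shared distribution that mTAM imposes by design. Decoupled attention and CSA both converge, yet for $L\ge2$ every strict convex combination of their matrices $W$ can cycle.

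## 4 STRESS TESTS

Both tests are analytic.

**Test 1: An oscillating chimera under PF.** Take $L=2$, $K=4$, $d=2$ and $\eta=1$. Use the exactly normalized keys $k^{(a)}_\mu=\sqrt2(\cos\theta,\sin\theta)$ with the following angles.

| Prototype | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Modality 1 | 120° | 0° | 60° | 180° |
| Modality 2 | 0° | 120° | 180° | 60° |

Write $z^{(a)}=\Xi_ax$ with $x\in\Delta$. At $x=p:=(\frac12,\frac12,0,0)$, the states are $\frac12k_3^{(1)}$ and $\frac12k_4^{(2)}$, so the modalities prefer prototypes 3 and 4. At $x=q:=(0,0,\frac12,\frac12)$, they prefer prototypes 1 and 2. Each preferred score leads by $1/2$.

On the $\ell_1$-balls of radius $1/16$ around $p$ and $q$ in $\Delta$, the lead is at least $1/4$. Each posterior then has mass at most $3e^{-\tilde\beta/4}$ away from its preferred prototype. So the PF map sends each ball to within $6e^{-\tilde\beta/4}$ of the other centre.

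The absolute entries of the softmax Jacobian at a posterior $\pi$ sum to at most $4(1-\max_\mu\pi_\mu)$. The Gram entries are bounded by 2. Hence the PF map has $\ell_1$-Lipschitz constant at most $24\tilde\beta e^{-\tilde\beta/4}$ on each ball.

For every $\tilde\beta\ge30$, the map therefore exchanges the balls and contracts. PF has an attracting two-cycle on which the modalities disagree at every step. CSA converges on the same banks.

**Test 2: Two prototypes.** For $K=2$, every rule that responds monotonically to each modality is binary. This includes PF and the median of the logits. None of these rules can cycle, so the hypothesis $K\ge3$ in Corollary 1 is necessary.

## 5 CONCLUSION, LIMITATIONS & FUTURE WORK

Outside the binary case, a shared attention that settles for all banks must add the modalities' logits with fixed weights. Unanimity and symmetry then leave only CSA.

**Integration and positioning.** The results identify what can be learned without losing the guarantee: the banks, constant nonnegative modality weights, and the convex potential $\Phi$. Weights computed from the input and frozen during retrieval are safe. Weights recomputed from the current posteriors are in general unsafe.

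For rules with values at the vertices of $\Delta$, condition (4) is a form of Roberts' positive association of differences. Theorem 1 is thus a counterpart of his theorem for continuous, distribution-valued rules. The extension to infinite outcome sets by Carbajal et al. (2013) assumes richer valuations than the linear ones available here. Monotonicity in each modality separately would not suffice, since PF has that property.

**Limitations & future work.** The results concern worst-case banks and do not say how often trained or random banks oscillate. The cycles in Theorems 1, 2 and 4 are not claimed to be attracting. We do not classify discontinuous rules, general rules with a separate distribution per modality, or rules required to converge only on exactly normalized keys.

## A NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $u=(u_1,\dots,u_L)$ | Profile of centred logits |
| $u+t$, for $t\in V$ | The profile $(u_1+t,\dots,u_L+t)$ |
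| $\bar u$ | $\sum_aw_au_a$ |
| $\Vert t\Vert_M$ | $\langle t,Mt\rangle^{1/2}$, for symmetric $M\succ0$ |
| $\operatorname{sym}A$ | $(A+A^\top)/2$ |
| $J$ | Counterclockwise quarter turn of $\mathbb R^2$ |
| $\mathbf 1$, $e_\mu$ | All-ones vector and basis vectors of $\mathbb R^K$ |

## B FORMAL DERIVATIONS: TWO-CYCLES & ADDITIVITY

### B.1 Banks with Prescribed Logits

**Lemma 1** (Realization). *Let $x_0\in\Delta$, let $c\in V$, and let $B$ be symmetric positive definite on $V$. Some $\Xi\in\mathbb R^{K\times K}$ satisfies $\Pi\Xi^\top\Xi x=c+B(x-x_0)$ for all $x\in\Delta$.*

*Proof.* On $\mathbb R^K=V\oplus\mathbb Rx_0$, the quadratic form

$$v+sx_0\longmapsto\langle v,Bv\rangle+2s\langle c,v\rangle+\kappa s^2$$

is positive definite for large $\kappa$. Write its matrix as $\Xi^\top\Xi$. Then $\langle v',\Xi^\top\Xi(x_0+v)\rangle=\langle v',c+Bv\rangle$ for all $v,v'\in V$. □

**Lemma 2** (Two-Cycle Criterion). *Let modality $a$ use a rule $F_a$ in (1). Suppose that $\langle F_a(u)-F_a(v),u_a-v_a\rangle<0$ for every $a$. Then some banks produce a two-cycle.*

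*Proof.* Fix $a$ and put

$$x=\frac{F_a(u)+(1-\eta)F_a(v)}{2-\eta},\qquad y=\frac{F_a(v)+(1-\eta)F_a(u)}{2-\eta}.$$

Then $x=(1-\eta)y+\eta F_a(u)$ and $y=(1-\eta)x+\eta F_a(v)$. The vectors $e=x-y$ and $g=v_a-u_a$ satisfy $\langle e,g\rangle>0$. Hence

$$B=\frac{gg^\top}{\langle e,g\rangle}+I-\frac{ee^\top}{\|e\|^2}$$

is positive definite on $V$, and $Be=g$. Lemma 1 gives a bank whose logits are $u_a$ at the state $\Xi_ay$ and $v_a$ at the state $\Xi_ax$. With this choice for every $a$, the update exchanges two distinct global states. □

### B.2 Additivity of Logits

We use three standard facts about a continuous monotone map $f:\mathbb R^m\to\mathbb R^m$. The first two are due to Minty; see Rockafellar & Wets (1998, Chapter 12). The third is the theorem of Zarantonello (1973), applied to $f^{-1}$.

- **(M1)** If $\langle f(s)-p,s-t\rangle\ge0$ for all $s$, then $p=f(t)$. Also, $I+f$ is a bijection whose inverse is monotone and 1-Lipschitz.
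- **(M2)** The range of $f$ contains the interior of its convex hull.
- **(M3)** The points with more than one preimage form a Lebesgue-null set.

Maps into an affine space are regarded as maps into its direction space by subtracting a constant.

*Proof of Theorem 1.*

**Sufficiency.** On a periodic orbit, $z_t^{(a)}=\Xi_ax_t$, where $x_t=\eta\sum_{j\ge0}(1-\eta)^jp_{t-1-j}$ and $p_t$ is the fused distribution at time $t$. For a binary rule, $x_t=p_0+s_te$, with $p_0$ the constant in its definition, and

$$\langle e,u_a\rangle=\langle\Xi_ae,\Xi_ap_0\rangle+s_t\|\Xi_ae\|^2.$$

So $s_{t+1}$ is a nondecreasing function of $s_t$, and the periodic sequence $s_t$ is constant. Binary rules thus have no cycles of any period.

Now let $F$ satisfy (3). Suppose the update exchanges $z$ and $z'$, with logits $v$ and $u$ respectively, and put $\delta=F(u)-F(v)$. Then

$$z^{(a)}-z'^{(a)}=\tfrac{\eta}{2-\eta}\Xi_a\delta,\qquad\langle\delta,u_a-v_a\rangle=-\tfrac{\eta}{2-\eta}\|\Xi_a\delta\|^2.$$

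Monotonicity of $\Psi$ gives $\Xi_a\delta=0$ whenever $w_a>0$. Hence $\bar u=\bar v$, so $\delta=0$ and $z=z'$.

**Necessity.** Suppose there are no two-cycles. Then (4) holds by Lemma 2.

**1. Reduction to the span of the range.** The map $F$ is monotone in each argument. To see this, suppose that $u,v$ differ only in slot $a$, and that $\delta=F(u)-F(v)$ has $\langle\delta,u_a-v_a\rangle<0$. Replace each $u_b$ with $b\ne a$ by $u_b-\epsilon\delta$. By continuity, the new pair violates (4) for small $\epsilon>0$.

Let $V_0$ be the span of all differences $F(u)-F(v)$. Let $f$ be $F$ as a function of one argument, and let $n\in V$ be orthogonal to $V_0$. Then

$$\langle f(s)-f(t+n),s-t\rangle=\langle f(s)-f(t+n),s-t-n\rangle\ge0$$

for all $s$, so $f(t+n)=f(t)$ by (M1). Thus $F$ depends only on the projections of the $u_a$ onto $V_0$. If $\dim V_0\le1$, it is binary. Otherwise we restrict $F$ to $V_0^L$ and work in $V_0$, where $\dim V_0\ge2$.

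**2. Transport of level sets.** Put $f_u(t)=F(u+t)$. Each $f_u$ is monotone by (4). We claim that, for every symmetric $M\succ0$ and all $u,v,s$, there is a $t$ with

$$f_u(t)=f_v(s),\qquad\|t-s\|_M\le\max_a\|u_a-v_a\|_M.\tag{6}$$

Translating both profiles, we may take $s=0$. Since $F$ is bounded and continuous, Brouwer's theorem gives, for each $\epsilon>0$, a solution of

$$t=\epsilon^{-1}M^{-1}\big(F(v)-F(u+t)\big).$$

Apply (4) to $u+t$ and $v$. For some $a$ we get $\langle Mt,u_a+t-v_a\rangle\le0$, and hence $\|t\|_M\le\|u_a-v_a\|_M$. A subsequential limit as $\epsilon\to0$ proves (6).

**3. Generic level sets.** By (6), all the maps $f_u$ have the same range $R$, which is the range of $F$. Let $O$ be the interior of its convex hull. Then $O$ is nonempty, and $O\subset R\subset\overline O$ by (M2).

Apply (M3) for each $u$ in a countable dense set. This gives a set $D\subset O$ of full measure whose points have exactly one preimage under each of those $f_u$.

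Uniqueness extends to every $u$. Indeed, let $q\in D$ and let $u'$ belong to the dense set. By (6), all of $f_u^{-1}(q)$ lies within $\max_a\|u_a-u_a'\|$ of the single point $f_{u'}^{-1}(q)$, and this distance can be made arbitrarily small.

Write $f_u^{-1}(q)=\{\tau_q(u)\}$. Letting $M$ tend to $\theta\theta^\top$ in (6) gives

$$|\langle\theta,\tau_q(u)-\tau_q(v)\rangle|\le\max_a|\langle\theta,u_a-v_a\rangle|\qquad(\theta\in V_0).\tag{7}$$

**4. These level sets are affine and parallel.** Fix $q\in D$. By (7), for each $\theta\ne0$,

$$\langle\theta,\tau_q(0)-\tau_q(u)\rangle=g_\theta\big(\langle\theta,u_1\rangle,\dots,\langle\theta,u_L\rangle\big),$$

where $g_\theta:\mathbb R^L\to\mathbb R$ vanishes at zero and is 1-Lipschitz in the maximum norm. For linearly independent $\theta,\theta'$, the two tuples of inner products can be prescribed freely. Therefore

$$g_{\theta+\theta'}(r+r')=g_\theta(r)+g_{\theta'}(r')\qquad(r,r'\in\mathbb R^L).$$

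This type of equation also underlies the characterization of linear pooling (Aczél & Wagner, 1980; McConway, 1981). Setting $r=0$ or $r'=0$ shows that the three functions coincide. Their common value is additive and continuous, hence linear. Applying this to a basis of $V_0$ yields

$$\tau_q(u)=\tau_q(0)-\sum_aw_a(q)u_a.$$

The identity $\tau_q(u+t)=\tau_q(u)-t$ gives $\sum_aw_a(q)=1$. The Lipschitz bound gives $\sum_a|w_a(q)|\le1$. So $w(q)$ is a probability vector, and

$$F^{-1}(q)=\Big\{u:\sum_aw_a(q)u_a=\tau_q(0)\Big\}.$$

Distinct probability vectors are linearly independent. If $w(q)\ne w(q')$, the level sets of $q$ and $q'$ would therefore intersect, which is impossible. Hence $w(q)=w$ is constant on $D$.

**5. Extension to all values.** Write $t_q=\tau_q(0)$. Fix $u,v$, and put $p=F(u)$, $p'=F(v)$ and $m=(p+p')/2$. For $q\in D$, monotonicity of $f_u$ and $f_v$ gives

$$\langle q-p,t_q-\bar u\rangle\ge0,\qquad\langle q-p',t_q-\bar v\rangle\ge0.$$

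Adding these inequalities gives

$$\tfrac12\langle p-p',\bar u-\bar v\rangle\ge\langle q-m,\bar u+\bar v\rangle-2\langle q-m,t_q\rangle.\tag{8}$$

Since $m\in\overline O$, almost every $q_1\in O$ has $q_j:=m+(q_1-m)/j\in D$ for all $j\ge1$. Fix such a $q_1$. Monotonicity of $f_0$ gives

$$\langle q_j-m,t_{q_j}\rangle\le j^{-1}\langle q_1-m,t_{q_1}\rangle.$$

Take $q=q_j$ in (8) and let $j\to\infty$. We obtain $\langle F(u)-F(v),\bar u-\bar v\rangle\ge0$ for all $u,v$. Finally, take $v=(s,\dots,s)$ and apply (M1) to $f_0$. This gives $F(u)=f_0(\bar u)$, which is (3). □

### B.3 Consensus Cannot Be Localized

*Proof of Theorem 4.* Equal rows give a product rule with nonnegative exponents, which is cycle-free by Theorem 2.

Suppose the rows are not all equal. Choose $c\in\mathbb R^L$ with $Wc$ nonconstant. After shifting and scaling $c$, we may assume that all $|c_b|<1$ and that the entries of $Wc$ are nonzero and take both signs. Let $I_+$ and $I_-$ be the corresponding sets of indices.

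Put $v_b=\lambda\Pi(1,c_b,-c_b,-1,\dots,-1)$ with $\lambda>0$. The two largest coordinates of $\sum_bW_{ab}v_b$ are coordinates 1 and 2 for $a\in I_+$, and coordinates 1 and 3 for $a\in I_-$. The softmax Jacobian at a posterior $p$ is

$$\sum_{\mu<\nu}p_\mu p_\nu(e_\mu-e_\nu)(e_\mu-e_\nu)^\top.$$

For $a\in I_\pm$, a positive multiple of this Jacobian therefore tends to $\theta_\pm\theta_\pm^\top$ as $\lambda\to\infty$, where $\theta_+=e_1-e_2$ and $\theta_-=e_1-e_3$.

Draw an arc $a\to b$ when $W_{ab}>0$. Let $m_a$ be the distance from $a$ to $I_-$, which is finite by irreducibility, and set $x_a^+=(-\epsilon)^{m_a}$. For $a\in I_+$,

$$(Wx^+)_a=(-\epsilon)^{m_a-1}\big(\kappa_a+O(\epsilon)\big),\qquad\kappa_a>0.$$

Thus $x_a^+(Wx^+)_a<0$ on $I_+$ for small $\epsilon>0$. In the same way, construct $x^-$ with $x_a^-(Wx^-)_a<0$ on $I_-$.

Since $\theta_+$ and $\theta_-$ are independent, there are $h_a\in V$ with $\langle\theta_\pm,h_a\rangle=x_a^\pm$. For large $\lambda$ we then have $\langle DF_a(v)h,h_a\rangle<0$ for every $a$. Lemma 2 applies to $v$ and $u_a=v_a+\gamma h_a$, for small $\gamma>0$. □

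## C FORMAL DERIVATIONS: CYCLES OF LONGER PERIOD

### C.1 Rotation Forces Cycles

**Lemma 3** (Rotation Forces Cycles). *Let $\psi:\mathbb R^2\to\mathbb R^2$ be bounded, continuous and monotone, with $\psi(0)=0$. Suppose it has a derivative $A$ at zero with $\langle J\xi,A\xi\rangle>0$ for $\xi\ne0$. For every large $N$, there is an $r>0$ such that $T_r=(1-\eta)I+r\psi$ has an orbit of minimal period $N$.*

*Proof.* **1. Size of $\psi$.** There are $c_1,c_2>0$ with

$$c_1\min(\|\xi\|,1)\le\|\psi(\xi)\|\le c_2\|\xi\|.\tag{9}$$

The upper bound follows from boundedness and differentiability at zero. For the lower bound, note that $A$ is invertible. Choose $\epsilon_0$ so that $\|\psi(\zeta)-A\zeta\|\le\|A\zeta\|/4$ for $\|\zeta\|\le\epsilon_0$. Given $\xi\ne0$, take $\zeta$ of norm $\min(\|\xi\|/4,\epsilon_0)$ with $A\zeta$ a positive multiple of $\xi$. Then

$$\tfrac54\|\xi\|\,\|\psi(\xi)\|\ge\langle\psi(\xi),\xi-\zeta\rangle\ge\langle\psi(\zeta),\xi-\zeta\rangle\ge\big(\tfrac34-\tfrac5{16}\big)\|A\zeta\|\,\|\xi\|,$$

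which proves (9).

Since $\langle\psi(\xi),\xi\rangle\ge0$, we have $\|T_r\xi\|\ge r\|\psi(\xi)\|$. So $T_r$ maps nonzero vectors to nonzero vectors and turns them through an angle in $[-\pi/2,\pi/2]$.

**2. Shooting.** Let $p^*$ have maximal norm in the closure of the range of $\psi$, and put $e=p^*/\|p^*\|$. Start at $\xi_0=\rho e$ with $\rho>0$, and iterate $T_r$. Let $\Theta(\rho,r)$ be the sum of the first $N$ turning angles, and let $\Lambda(\rho,r)=\|\xi_N\|-\rho$. Both functions are continuous. By (9),

$$\Lambda<0\ \text{ if }r<\eta/c_2,\qquad\Lambda>0\ \text{ if }r>\max(1,\rho)/c_1.\tag{10}$$

**3. Small orbits turn far.** If $\rho\le1$ and $\Lambda=0$, then $r\in[\eta/c_2,1/c_1]$. For $r$ in this interval, the hypothesis on $A$ implies that $T_r$ turns all sufficiently small vectors by at least a fixed angle $\phi>0$. Fix $N>2\pi/\phi$. For a small enough $\rho_-<1$, the first $N$ iterates stay in this region. Hence $\Lambda(\rho_-,r)=0$ implies $\Theta(\rho_-,r)>2\pi$.

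**4. Large orbits barely turn.** If $\xi\to\infty$ with direction tending to $e$, then $\psi(\xi)\to p^*$. Indeed, by monotonicity any limit point $p$ satisfies $\langle p-\psi(\zeta),e\rangle\ge0$ for all $\zeta$. Thus $\langle p,e\rangle\ge\|p^*\|\ge\|p\|$, which forces $p=p^*$.

Consider any sequence of parameters with $\rho\to\infty$ and $\Lambda=0$. Then $r\to\infty$, because $\rho\le(1-\eta)^N\rho+Nr\|p^*\|$. By induction on $j\le N$, each $\xi_j$ tends to infinity with direction tending to $e$. So $\Theta\to0$. Hence there is a $\rho_+>1$ for which $\Lambda(\rho_+,r)=0$ implies $\Theta(\rho_+,r)<2\pi$.

**5. Conclusion.** On the rectangle $[\rho_-,\rho_+]\times[\eta/(2c_2),2\rho_+/c_1]$, consider the functions

$$\Lambda\qquad\text{and}\qquad\Theta-2\pi+\kappa(\rho_-+\rho_+-2\rho)|\Lambda|.$$

By (10), the first is negative on the bottom side and positive on the top side. For large $\kappa$, compactness makes the second positive on the left side and negative on the right side. The Poincaré–Miranda theorem gives a common zero. There $\Lambda=0$ and $\Theta=2\pi$, so $\xi_N=\xi_0$. The orbit winds exactly once around the origin, so its minimal period is $N$. □

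### C.2 Classification of Cycle-Free Rules

*Proof of Theorem 2.* Binary rules were treated in Appendix B.2. Item 3 clearly implies item 1.

**Item 2 implies item 3.** This is the concave–convex argument of Yuille & Rangarajan (2003). Since $\nabla\Phi\in\Delta$, we have $\Phi(y+c\mathbf 1)=\Phi(y)+c$, so $\nabla\Phi$ is unchanged by centring. Put

$$\mathcal E(z)=\tfrac12\sum_aw_a\|z^{(a)}\|^2-\Phi\Big(\sum_aw_a\Xi_a^\top z^{(a)}\Big).$$

Convexity of $\Phi$ and (1) give

$$\mathcal E(z_{t+1})-\mathcal E(z_t)\le-\Big(\frac1\eta-\frac12\Big)\sum_aw_a\|z_{t+1}^{(a)}-z_t^{(a)}\|^2.$$

Trajectories are bounded, so the increments $\delta_t^{(a)}=z_{t+1}^{(a)}-z_t^{(a)}$ tend to zero when $w_a>0$. The fused distributions then satisfy $p_{t+1}-p_t\to0$. The remaining increments also tend to zero, because

$$\delta_{t+1}^{(a)}=(1-\eta)\delta_t^{(a)}+\eta\Xi_a(p_{t+1}-p_t).$$

Every limit point is therefore fixed.

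**Item 1 implies item 2.** By Theorem 1, $F$ has the form (3). We assume that item 2 fails and construct cycles of every large period.

For a $K\times2$ matrix $U$ with columns in $V$, put $\psi_U(\xi)=U^\top\Psi(U\xi)$. This map is bounded, continuous and monotone. Suppose every $\psi_U$ were a gradient, and define $\Phi_0(s)=\int_0^1\langle\Psi(ts),s\rangle\,dt$. Taking $U=(s,s')$ shows that $\Phi_0(s')-\Phi_0(s)$ is the integral of $\Psi$ along $[s,s']$. Hence $\nabla\Phi_0=\Pi\Psi$, and $\Phi_0$ is convex. Item 2 would then hold with $\Phi(y)=\Phi_0(\Pi y)+K^{-1}\sum_\mu y_\mu$.

So some $\psi_U$ is not a gradient. Let $Q=(I+\psi_U)^{-1}$, which is Lipschitz and monotone by (M1). If $DQ$ were symmetric almost everywhere, $Q$ would be the gradient of a convex function. Its inverse would be the gradient of the convex conjugate, making $\psi_U$ a gradient.

By Rademacher's theorem, $Q$ therefore has at some point a derivative $S+\omega J$, with $S$ symmetric positive semidefinite and $\omega\ne0$. Its determinant is $\det S+\omega^2>0$. Since $Q$ is a homeomorphism, $\psi_U=Q^{-1}-I$ has a nonsymmetric derivative $A$ at the corresponding point $\xi^\circ$.

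Replacing $U$ by $UP$ and $\xi^\circ$ by $P^{-1}\xi^\circ$, with $|\det P|=1$, replaces $A$ by $P^\top AP$. This preserves the antisymmetric part up to a sign of our choice. It can also bring the positive semidefinite symmetric part arbitrarily close to a scalar matrix. We may thus assume that $\langle J\xi,A\xi\rangle>0$ for $\xi\ne0$.

Apply Lemma 3 to $\psi(\xi)=\psi_U(\xi^\circ+\xi)-\psi_U(\xi^\circ)$. Give every modality the same state $z$ and the same bank

$$\Xi=\gamma U^\top+b\mathbf 1^\top,\qquad\gamma^2=r/\eta,\qquad\gamma b=\xi^\circ-\gamma^2\psi_U(\xi^\circ).$$

The logits are $\gamma Uz$. In the coordinate $\xi=\gamma z-\xi^\circ$, the update (1) is exactly $T_r$. This gives cycles of every large period with $d=2$. □

## D FORMAL DERIVATIONS: ROBUST OSCILLATION

Let $F$ satisfy the hypotheses of Theorem 3. Write $A_a(u)=\partial F/\partial u_a$ and $S(u)=\sum_aA_a(u)$, as operators on $V$. Call $u$ *aligned* if $S(u)$ is symmetric positive definite and each $A_a(u)$ is a real multiple of $S(u)$.

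We first find non-aligned points at which $F$ is close to softmax along common shifts of the logits. The misalignment will supply a rotation, and the quadratic term of softmax will stabilize the resulting oscillation.

### D.1 Locating the Misalignment

**Lemma 4** (Aligned Regions). *If all points near $u^\circ$ are aligned, there is a constant $w$ with $\sum_aw_a=1$ such that, on a ball around $u^\circ$, $A_a=w_aS$ and $F$ is a function of $\bar u$.*

*Proof.* The implicit function theorem gives a $C^2$ solution $\tau(q,u)$ of $F(u+\tau)=q$ near $(F(u^\circ),u^\circ)$. In orthonormal coordinates on $V$,

$$\frac{\partial\tau^i}{\partial u_a^j}=-w_a(q,u)\,\delta_{ij},\qquad\frac{\partial\tau^i}{\partial q^j}=\frac{\partial\tau^j}{\partial q^i},$$

for scalar functions $w_a$. The second identity holds because $\partial_q\tau=S^{-1}$.

Given $j$, choose $i\ne j$, which is possible because $K\ge3$. Equality of mixed partial derivatives gives

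$$\frac{\partial w_a}{\partial u_b^j}=-\frac{\partial}{\partial u_a^i}\frac{\partial\tau^i}{\partial u_b^j}=0,\qquad\frac{\partial w_a}{\partial q^j}=-\frac{\partial}{\partial q^i}\frac{\partial\tau^j}{\partial u_a^i}=0.$$

Thus $w$ is locally constant, and $DF(u)h=S(u)\sum_aw_ah_a$. The claim follows. □

Call $u^*$ a *contact point* if $F(u^*+t)=\sigma(s^*+t)+o(\|t\|^2)$ for some $s^*\in V\setminus\{0\}$.

**Lemma 5** (Misalignment near Softmax). *Some contact point is a limit of non-aligned points.*

*Proof.* Suppose not. Then Lemma 4 applies at every contact point, including each $(s,\dots,s)$ with $s\ne0$. By unanimity, $F=\sigma(\bar u)$ near each such diagonal point. The weights are the same for all $s$, since $V\setminus\{0\}$ is connected.

Let $\Omega$ be the interior of $\{u:F(u)=\sigma(\bar u)\}$. For $s\ne0$, consider the affine space $H_s=\{u:\bar u=s\}$. The set $\Omega\cap H_s$ is nonempty and relatively open.

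It is also closed. A limit $u^*$ of its points is a contact point, by continuity of the first two derivatives. Lemma 4 gives $F=\Psi(\sum_aw_a'u_a)$ on a ball around $u^*$. That ball contains a point of $\Omega\cap H_s$, so $w'=w$ and $\Psi=\sigma$ near $s$. Hence $u^*\in\Omega$.

It follows that $F=\sigma(\bar u)$ whenever $\bar u\ne0$, and everywhere by continuity. This contradicts the hypothesis on $F$. □

### D.2 A Stable Planar Oscillator

We use the Hopf bifurcation theorem in the following form (Guckenheimer & Holmes, 1983, Section 3.4). Let $f,g$ be quadratic forms, let $\varsigma=\pm1$, and suppose that

$$\ell:=\varsigma\big[f_{xy}(f_{xx}+f_{yy})-g_{xy}(g_{xx}+g_{yy})-f_{xx}g_{xx}+f_{yy}g_{yy}\big]<0.$$

Then the system $\dot x=\mu x-\varsigma y+f$, $\dot y=\varsigma x+\mu y+g$ has an asymptotically stable, nonconstant periodic orbit for small $\mu>0$.

**Lemma 6** (Planar Oscillator). *Let $C$ be a cubic form on $\mathbb R^2$ whose Laplacian is not identically zero, and let $\varsigma=\pm1$. For some symmetric $H$, the field*

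$$Y(\xi)=(H+\varsigma J)\xi+\nabla C(\xi)$$

*has an asymptotically stable, nonconstant periodic orbit.*

*Proof.* Put $c(\theta)=C(\cos\theta,\sin\theta)$. Use the positively oriented frame whose second vector is $(\cos\theta,\sin\theta)$. In this frame, the third derivatives satisfy $C_{122}=-2c'$ and $C_{112}+C_{222}=9c+c''$. Both are nonzero trigonometric polynomials in $\theta$. Their product is the derivative of the periodic function $-(9c^2+c'^2)$, so it takes both signs. Fix a frame with

$$\varsigma\,C_{122}(C_{112}+C_{222})<0.$$

Consider $\dot\xi=M\xi+\nabla C(\xi)$, where

$$M=\mu I+\varsigma\begin{pmatrix}0&-s^{-2}\\s^2&0\end{pmatrix}.$$

The coordinates $x=s\xi_1$, $y=\xi_2/s$ put this system in the form above, with $f=s\,(\partial_1C)(x/s,sy)$ and $g=s^{-1}(\partial_2C)(x/s,sy)$. Thus

$$(f_{xx},f_{xy},f_{yy})=(s^{-1}C_{111},\,sC_{112},\,s^3C_{122}),$$

$$(g_{xx},g_{xy},g_{yy})=(s^{-3}C_{112},\,s^{-1}C_{122},\,sC_{222}).$$

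It follows that $\ell=\varsigma s^4C_{122}(C_{112}+C_{222})+O(1)$, which is negative for large $s$. A stable periodic orbit therefore exists for small $\mu>0$.

Finally, replacing $\xi(t)$ by $\lambda\xi(\lambda t)$ replaces $M$ by $\lambda M$. Choose $\lambda>0$ so that the antisymmetric part becomes $\varsigma J$. □

### D.3 Embedding the Oscillator

*Proof of Theorem 3.* By Lemma 5, there are non-aligned points $u^k$ tending to a contact point $u^*$. Put $p^k=F(u^k)$. The limit $p^*=\sigma(s^*)$ has positive entries and is not uniform.

**1. Choice of a plane.** Partition the prototypes into three nonempty groups whose $p^*$-masses $m_1,m_2,m_3$ are not all equal. For example, let one group consist of a single least likely prototype.

Take an orthogonal $3\times3$ matrix with rows $\sqrt{m_i}\,(1,X_i)$, where $X_i\in\mathbb R^2$. Let $X$ be the random vector equal to $X_i$ on group $i$, under the law $p^*$. It has mean zero and identity covariance. Since $m_i(1+\|X_i\|^2)=1$,

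$$\mathbb E\big[\|X\|^2X\big]=\sum_i(1-m_i)X_i=\sum_iX_i\ne0.$$

The last step holds because every linear relation among the $X_i$ is a multiple of $\sum_im_iX_i=0$.

Regard the two coordinates of $X$ as vectors in $\mathbb R^K$, and let $U$ have their projections onto $V$ as columns. Then

$$U^\top\big(\sigma(s^*+U\xi)-p^*\big)=\nabla\log\mathbb Ee^{\langle\xi,X\rangle}=\xi+\nabla C(\xi)+O(\|\xi\|^3),\tag{11}$$

where $C(\xi)=\frac16\mathbb E\langle\xi,X\rangle^3$. The Laplacian of $C$ is $\langle\xi,\mathbb E[\|X\|^2X]\rangle$, which is not identically zero.

**2. Nearby planes detect the misalignment.** For large $k$, the operator $S_k=\operatorname{sym}S(u^k)$ is positive definite. Suppose that, on every plane in $V$, each bilinear form $A_a(u^k)$ were a multiple of $S_k$. Any two vectors lie in a plane, so the ratio $\langle v,A_av\rangle/\langle v,S_kv\rangle$ would be constant. Each $A_a(u^k)$ would then be a multiple of $S_k$ on all of $V$, making $u^k$ aligned.

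Proportionality on a plane is a polynomial condition on a basis of that plane. It therefore fails on a dense set of bases. Choose such bases $U_k\to U$, and normalize them so that $U_k^\top S_kU_k=I$. The normalizing factors tend to $I$ by (11). The matrices $\hat A_a=U_k^\top A_a(u^k)U_k$ are not all scalar, and

$$\sum_a\hat A_a=I+\omega_kJ,\qquad\omega_k\to0.$$

Pass to a subsequence on which $\omega_k$ is always positive, always negative, or always zero. Let $\varsigma$ be its sign, with $\varsigma=1$ in the last case. Take $H$ and $Y$ from Lemma 6.

**3. The linear part.** We construct positive numbers $\epsilon_k\to0$ and symmetric matrices $P_{a,k}\to I$ such that

$$\sum_a\hat A_aP_{a,k}=I+\epsilon_k(H+\varsigma J)+o(\epsilon_k).\tag{12}$$

If $\omega_k\ne0$, take $\epsilon_k=|\omega_k|$ and $P_{a,k}=I+\epsilon_kH$.

If $\omega_k=0$, pick $b$ with $\hat A_b$ non-scalar. Only a scalar matrix has a symmetric product with every symmetric matrix. So there is a symmetric $Z_k$ for which $\hat A_bZ_k$ has antisymmetric part $J$. Take

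$$P_{a,k}=I+\epsilon_k\big(H-\operatorname{sym}(\hat A_bZ_k)+\delta_{ab}Z_k\big),$$

with $\epsilon_k\to0$ fast enough that $P_{a,k}\to I$. Then (12) holds exactly.

**4. The rescaled velocity.** For $x\in\Delta$, define

$$\xi(x)=\epsilon_k^{-1}U_k^\top(x-p^k),\qquad\hat u_a(x)=u_a^k+\epsilon_kU_kP_{a,k}\,\xi(x).$$

Expand $F$ to second order at $u^k$. The linear term is given by (12). By continuity of $D^2F$ and the contact property, the quadratic term is given to leading order by (11). Hence

$$U_k^\top\big(F(\hat u(x))-x\big)=\epsilon_k^2\big(Y(\xi(x))+o(1)\big)\tag{13}$$

as $k\to\infty$, uniformly for $\xi(x)$ in a compact set.

**5. A trapping region.** An asymptotically stable periodic orbit has a smooth Lyapunov function $\mathcal L\ge0$ on its basin (Wilson, 1969). This function vanishes exactly on the orbit, has compact sublevel sets, and satisfies $\langle\nabla\mathcal L,Y\rangle<0$ off the orbit.

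Choose $\alpha>0$ so that $\mathcal N=\{\mathcal L\le2\alpha\}$ contains no zero of $Y$. For small $\kappa>0$, we have $\|Y\|\ge2\kappa$ on $\mathcal N$, and every step

$$\xi\longmapsto\xi+h\big(Y(\xi)+e\big),\qquad0<h\le\kappa,\quad\|e\|\le\kappa,\tag{14}$$

maps $\mathcal N$ into itself. Indeed, such a step decreases $\mathcal L$ where $\alpha\le\mathcal L\le2\alpha$, and changes it by less than $\alpha$ elsewhere in $\mathcal N$. Likewise, $\mathcal N$ traps the solutions of $\dot\xi=h(Y(\xi)+e(t))$ with $\|e(t)\|\le\kappa$.

Fix $k$ so large that $\epsilon_k\le\kappa$, all $P_{a,k}$ are positive definite, and the $o(1)$ term in (13) has norm at most $\kappa/2$ on $\mathcal N$. Since $p^*$ is interior to $\Delta$, we may also require that some $x_0\in\Delta$ has $\xi(x_0)\in\mathcal N$.

**6. Open sets of banks and states.** Apply Lemma 1 with base point $p^k$, value $u_a^k$ and operator $U_kP_{a,k}U_k^\top+\epsilon'I$. For small $\epsilon'>0$, the logits of the resulting banks at the states $\Xi_ax$ are as close to $\hat u_a(x)$ as we wish, uniformly on $\Delta$.

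Allow any banks near these, and any initial state near $(\Xi_ax_0)_a$. Along the trajectory $z_t$, define $x_{t+1}=(1-\eta)x_t+\eta F(u(z_t))\in\Delta$. Then

$$z_t^{(a)}=\Xi_ax_t+(1-\eta)^t\big(z_0^{(a)}-\Xi_ax_0\big).$$

So $u(z_t)$ stays close to $\hat u(x_t)$, uniformly in $t$ and $\eta$. For small enough $\epsilon'$ and neighbourhoods, (13) and the uniform continuity of $F$ on compact sets give

$$U_k^\top\big(F(u(z_t))-x_t\big)=\epsilon_k^2\big(Y(\xi(x_t))+e_t\big),\qquad\|e_t\|\le\kappa,\tag{15}$$

whenever $\xi(x_t)\in\mathcal N$. Thus $\xi(x_t)$ moves by steps (14) with $h=\eta\epsilon_k$, and never leaves $\mathcal N$. The left side of (15) therefore always has norm at least $\epsilon_k^2\kappa$.

If $z_t$ converged, $F(u(z_t))$ and $x_t$ would have the same limit, contradicting this bound. For the flow, the same argument applies with $\dot x=F(u(z))-x$ and with $e^{-t}$ in place of $(1-\eta)^t$. □

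**Remark 1** (Negative exponents). Consider a periodic orbit of the flow for a product rule with arbitrary real exponents. On it, $z^{(a)}=\Xi_ax$, where $x$ is periodic with positive entries and solves $\dot x=\sigma(Gx)-x$ for $G=\sum_aw_a\Xi_a^\top\Xi_a$. The standard Lyapunov function of logit dynamics (Hofbauer & Sandholm, 2002) satisfies

$$\frac{d}{dt}\Big(\tfrac12x^\top Gx-\sum_\mu x_\mu\log x_\mu\Big)=\big\langle\log\sigma(Gx)-\log x,\ \sigma(Gx)-x\big\rangle.$$

The right side is positive unless $\dot x=0$, so the orbit is constant.
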